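# A Short Proof of the SERENA Convergence Theorem for Riemannian Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction is a standard tool for stochastic non-convex optimization on manifolds. Liu et al. (2025) gave a unified convergence theorem for their SERENA framework. From it they derived the IFO complexity of R-SRVRG and R-SVRRM, which is $\mathcal O(\min\{n^{1/2}\varepsilon^{-2},\varepsilon^{-3}\})$ for finite sums and $\mathcal O(\varepsilon^{-3})$ online. We give a self-contained proof of about one page, with the same step sizes and smaller constants. The conditional bias of either estimator is a convex combination of two transported earlier errors, so convexity of the squared norm yields one scalar recursion, which we sum once. No Lyapunov function, separate SVRG error lemma or unrolled recursion is needed. The argument also covers subsampled anchor gradients, where the original proof has a gap and one intermediate bound needs correction.

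## 1. Introduction

Many learning problems have parameters that lie on a Riemannian manifold $\mathcal M$. We consider

$$
\min_{x\in\mathcal M} f(x):=\begin{cases}\frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)},\\ \mathbb E_i[f_i(x)]&\text{(online)},\end{cases}\tag{1}
$$

where $f$ is smooth and possibly non-convex. In the online case we put $n=\infty$.

Riemannian SGD (Bonnabel, 2013) has cheap iterations but noisy directions. The SVRG and SARAH estimators (Johnson & Zhang, 2013; Nguyen et al., 2017) reduce this noise, and both have Riemannian versions (Zhang et al., 2016; Kasai et al., 2018). Han & Gao (2020) analyzed those versions under retraction and vector transport without a Lyapunov function. Like Lei et al. (2017), they allow the *anchor*, the gradient computed at the start of an epoch, to be subsampled.

Hybrid estimators average SARAH with a second estimator (Cutkosky & Orabona, 2019; Tran-Dinh et al., 2022). Euclidean hybrids with SVRG appear in Jiang et al. (2024) and Tran-Dinh & Nguyen-Trung (2026), and in the SVRRM method, which Liu et al. attribute to Liao et al. (2024). On manifolds, Yang (2021) combined SARAH, SVRG and SGD using exact anchors. Liu et al. (2025) introduced R-SRVRG and R-SVRRM within SERENA and stated the complexities above. Theirs is the only proof of these results that we know.

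That proof imports an SVRG error bound from Han & Gao and inserts it into a different calculation for each algorithm. It then unrolls the resulting recursions, bounds the search directions, and converts this into a bound on the gradients. It also treats the SVRG part as conditionally unbiased, which fails when the anchor is subsampled. This suggests a question: can one direct calculation handle both algorithms and every anchor size? Our contributions are the following.

- We bound the error of both estimators by a single bias–variance split (Lemma 4.3). Convexity handles the bias, including that of the anchor. This lemma is where our proof departs from earlier ones.
- Combining the lemma with a known descent inequality (Li et al., 2021), we obtain the unified theorem and both complexity bounds. The other convergence theorems of Liu et al. follow in a few more lines.
- We identify where the printed statements need an explicit hypothesis or a correction, and justify each change in Appendix B.

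## 2. Preliminaries

We follow the terminology of Absil et al. (2008). Write $d$ for the Riemannian distance and $R_x:\mathrm T_x\mathcal M\to\mathcal M$ for the retraction. Write $P_x^y$ for parallel transport, with inverse $P_y^x$, and $\mathcal T_x^y$ for vector transport. As in Liu et al. (2025), $\mathcal T_x^y$ is a linear isometry.

**Definition 2.1.** A random point $x$ is *$\varepsilon$-accurate* if $\mathbb E\|\operatorname{grad}f(x)\|\le\varepsilon$. One incremental first-order oracle (IFO) call evaluates one component and its gradient at one point.

### 2.1. Assumptions

**Assumption 2.2.** There is a neighbourhood $\mathcal X$ of a minimizer $x_*$ such that the following hold for all $x,\ y=R_x(\xi)\in\mathcal X$.

1. The iterates and the retraction curves joining them stay in $\mathcal X$, and $R_x^{-1}$ is defined and smooth on $\mathcal X$.
2. The functions $f,f_i$ are $C^2$, and $\|\operatorname{grad}f_i(x)\|\le G$.
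3. The vector $\operatorname{grad}f_i(x)$ has mean $\operatorname{grad}f(x)$ and variance at most $\sigma^2$, where $\sigma>0$.
4. $f(y)\le f(x)+\langle\operatorname{grad}f(x),\xi\rangle+\frac L2\|\xi\|^2$.
5. $\mathbb E\|\operatorname{grad}f_i(x)-P_y^x\operatorname{grad}f_i(y)\|^2\le L_l^2\|\xi\|^2$.
6. $\|\mathcal T_x^yu-P_x^yu\|\le\theta\|\xi\|\|u\|$ for all $u\in\mathrm T_x\mathcal M$.

**Assumption 2.3.** For $x,\ y=R_x(\xi)\in\mathcal X$, we have $\|\xi\|\le\mu\,d(x,y)$ and $d(x,y)\le\nu\|\xi\|$.

These are the assumptions of Liu et al. in the form their proof uses. They print item 5 with a first moment but apply it to second moments, and their bound is false under the first-moment reading (Appendix B.1). They print Assumption 2.3 for $\|\xi\|\le\delta$ but apply it without that restriction. Keeping the restriction changes only a constant (Appendix B.2).

*Notations.* Let $\operatorname{grad}f_{\mathcal I}$ be the average gradient over a batch $\mathcal I$. For an initial point $\tilde x_0$ and an anchor batch size $b$, put

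$$
\tilde L=L_l+\theta G,\qquad \mathcal L=\tilde L^2\mu^2\nu^2,\qquad \tilde\Delta_0=\mathbb Ef(\tilde x_0)-f(x_*),\qquad \tau=\mathbb 1_{\{b<n\}}\frac{\sigma^2}{b}.
$$

Batches are uniform and independent of the past, drawn with or without replacement. In either case, averaging over a batch divides the variance by at least the batch size. An anchor batch of size $n$ is the whole data set.

## 3. Stochastic Recursive Variance Reduced Gradient Framework

**Algorithm 1** (SERENA; Liu et al., 2025). The inputs are $\eta,S,m,b,b'$ and $\tilde x_0$. For $s=1,\dots,S$:

1. Set $x_0^s=\tilde x_{s-1}$ and $v_0^s=\operatorname{grad}f_{\mathcal B}(x_0^s)$, with $|\mathcal B|=b$.
2. For $k=0,\dots,m-1$, set $x_{k+1}^s=R_{x_k^s}(-\eta v_k^s)$. For $k\ge1$, the estimator $v_k^s$ uses fresh batches $\mathcal I_k,\mathcal J_k$ of size $b'$.
3. Set $\tilde x_s=x_m^s$.

The output $x_\zeta$ is uniform among the $K=Sm$ points $x_k^s$ with $0\le k<m$.

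Write $\Delta_k^s=v_k^s-\operatorname{grad}f(x_k^s)$, and drop $s$ within an epoch. Any earlier estimate $v_j$ can be updated to the point $x_k$ by

$$
Z_{j,k}(\mathcal I)=\operatorname{grad}f_{\mathcal I}(x_k)-\mathcal T_{x_j}^{x_k}\big(\operatorname{grad}f_{\mathcal I}(x_j)-v_j\big).
$$

SARAH takes $j=k-1$, and SVRG takes $j=0$. For $\beta\in(0,1]$, the two main estimators are both

$$
v_k=(1-\beta)Z_{k-1,k}(\mathcal I_k)+\beta Z_{0,k}(\mathcal J_k).\tag{2}
$$

In **R-SRVRG** the two batches are independent, and we set $c=1$. In **R-SVRRM** they are equal, and we set $c=2$.

## 4. Convergence Analysis for SERENA

We begin with the unified theorem. The proofs are in Appendix A.

**Theorem 4.1.** *Let Assumption 2.2 hold. Suppose that $a,N\ge0$ satisfy $\eta L+a\le1$ and*

$$
\sum_{s,k}\mathbb E\|\Delta_k^s\|^2\le a\sum_{s,k}\mathbb E\|v_k^s\|^2+N.\tag{3}
$$

*Then*

$$
\mathbb E\|\operatorname{grad}f(x_\zeta)\|^2\le\frac{2\tilde\Delta_0}{\eta K}+\frac NK.
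$$

*Remark 4.2.* This contains Theorem 5.1 of Liu et al. Their hypothesis is

$$
\mathbb E\|\Delta_k^s\|^2\le\mathcal M_1\eta^2\sum_{i<k}\gamma_{k,i}\mathbb E\|v_i^s\|^2+\mathcal M_2\lambda_k\sigma^2.
$$

Summing it gives (3) with $a=\mathcal M_1\eta^2\hat\Gamma$ and $N=\mathcal M_2\sigma^2\sum_{s,k}\lambda_k$. Here $\hat\Gamma$ bounds every sum $\sum_{k>i}\gamma_{k,i}$, as their proof also requires (Appendix B.3). With $\varphi=2(1+a)$ and $\phi=\eta(1-\eta L-a)/2>0$, their upper bound is

$$
\frac{\varphi\tilde\Delta_0}{\phi K}+\Big(\frac{\varphi\eta}{2\phi}+2\Big)\frac NK.\tag{4}
$$

Since $\varphi/\phi\ge4/\eta$, this is at least twice ours.

### 4.1. Convergence for R-SRVRG and R-SVRRM

**Lemma 4.3.** *Under Assumptions 2.2 and 2.3, the estimator (2) satisfies (3) with*

$$
a=\frac{c\eta^2}{\beta b'}\big((1-\beta)^2\tilde L^2+\beta^2\mathcal Lm^2\big),\qquad N=K\tau.\tag{5}
$$

**Theorem 4.4.** *Let Assumptions 2.2 and 2.3 hold, and let $\eta L+a\le1$ with $a$ as in (5). Then both algorithms satisfy*

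$$
\mathbb E\|\operatorname{grad}f(x_\zeta)\|^2\le\frac{2\tilde\Delta_0}{\eta K}+\mathbb 1_{\{b<n\}}\frac{\sigma^2}{b}.
$$

**Corollary 4.5.** *Let Assumptions 2.2 and 2.3 hold, let $0<\varepsilon\le1$, and put $n_\varepsilon=\min\{n,\varepsilon^{-2}\}$. Take any $m,b'$ with $mb'=\Theta(n_\varepsilon)$ and $b'=\mathcal O(m)$, and set*

$$
\beta=\frac1m,\qquad b=\min\Big\{n,\Big\lceil\frac{2\sigma^2}{\varepsilon^2}\Big\rceil\Big\},\qquad \eta=\min\Big\{\frac1{2L},\frac{\sqrt{b'}}{2c\tilde L\sqrt{m(1+\mu^2\nu^2)}}\Big\}.
$$

*Both algorithms return an $\varepsilon$-accurate point after $S=\mathcal O(n_\varepsilon^{-1/2}\varepsilon^{-2})$ epochs, with IFO complexity*

$$
\begin{cases}\mathcal O(\min\{n^{1/2}\varepsilon^{-2},\varepsilon^{-3}\})&\text{(finite-sum)},\\ \mathcal O(\varepsilon^{-3})&\text{(online)}.\end{cases}
$$

*Remark 4.6 (comparison of statements).* For $b=n$, Theorem 4.4 improves Theorem 5.3 of Liu et al. by a factor of at least two, for all admissible parameters. For $b<n$, their printed noise term is false, and our term $\sigma^2/b$ is sharp (Appendix B.4). Their complexity proof needs only the bound $20\tilde\Delta_0/(\eta K)+36\sigma^2/b$, which Theorem 4.4 improves.

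Corollary 4.5 is their Corollary 5.4, with the same $\beta$ and $\eta$. The condition $b'=\mathcal O(m)$ is implicit in their iteration count and is necessary (Appendix B.5). The factor 2 in $b$ makes the accuracy exactly $\varepsilon$. Without it, our bound gives accuracy $\sqrt{3/2}\,\varepsilon$.

*Remark 4.7 (comparison of proofs).* The descent inequality behind Theorem 4.1 is known. See Li et al. (2021, Lemma 2), the short exposition of Li (2021), and the Riemannian analysis of Han & Gao (2020). It shortens the last stage of the original proof but leaves the estimator analysis, and its gap, untouched.

Lemma 4.3 replaces that analysis. Its recursion has the shape of the online PAGE recursion (Li et al., 2021, Lemma 4), with convexity playing the role of PAGE's coin toss. For exact anchors, the conditional mean that we use is in Yang (2021, Lemma 2). The bound on the distance to the anchor point is the usual one from SVRG analyses. The general Euclidean framework of Shestakov et al. (2025) uses two coupled recursions and a three-term potential, and its hypothesis has no additive noise term.

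### 4.2. Convergence for Other Riemannian Algorithms

The results above do not depend on this subsection. R-SVRG is (2) with $\beta=1$. The remaining algorithms have $S=1$.

- R-Hybrid-SGD and R-SRM (Han & Gao, 2021) take $b'=1$ and replace $Z_{0,k}(\mathcal J_k)$ in (2) by $\operatorname{grad}f_{\mathcal J_k}(x_k)$. Their two samples are independent ($c=1$) and equal ($c=2$), respectively.
- R-PAGE (Demidovich et al., 2024) uses a fresh gradient of batch size $b$ with probability $p$, and $Z_{k-1,k}(\mathcal I_k)$ otherwise.

**Theorem 4.8.** *Under Assumptions 2.2 and 2.3, inequality (3) holds with the following constants.*

| Method | $a$ | $N$ |
|---|---|---|
| R-SVRG | $\eta^2\mathcal Lm^2/b'$ | $K\tau$ |
| R-Hybrid-SGD, R-SRM | $c\eta^2\tilde L^2/\beta$ | $\tau/\beta+cK\beta\sigma^2$ |
| R-PAGE | $\eta^2\tilde L^2/(pb')$ | $K\tau$ |

By Theorem 4.1 and the comparison with (4), this gives Theorems 5.8, 5.10, 5.13 and 5.16 of Liu et al. with smaller constants.

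## 5. Conclusion

The complexity of R-SRVRG and R-SVRRM follows from one descent inequality and one error recursion. Averaging two transported errors cannot produce a larger one, so the mean-square error exceeds the anchor bound $\tau$ only through fresh sampling noise. The descent inequality absorbs that excess. This argument covers both algorithms, in the finite-sum and online settings alike.

## References

Absil, P.-A., Mahony, R., and Sepulchre, R. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Transactions on Automatic Control*, 2013.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

Demidovich, Y., Malinovsky, G., and Richtárik, P. Streamlining in the Riemannian realm: Efficient Riemannian optimization with loopless variance reduction. Preprint, 2024.

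Han, A. and Gao, J. Variance reduction for Riemannian non-convex optimization with batch size adaptation. arXiv:2007.01494, 2020.

Han, A. and Gao, J. Riemannian stochastic recursive momentum method for non-convex optimization. *IJCAI*, 2021.

Jiang, W., Yang, S., Yang, W., and Zhang, L. Efficient sign-based optimization: Accelerating convergence via variance reduction. *NeurIPS*, 2024.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Kasai, H., Sato, H., and Mishra, B. Riemannian stochastic recursive gradient algorithm. *ICML*, 2018.

Lei, L., Ju, C., Chen, J., and Jordan, M. I. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*, 2017.

Li, Z. A short note of PAGE: Optimal convergence rates for nonconvex optimization. arXiv:2106.09663, 2021.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

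Liu, Y., Chen, M., Ji, C., Zhang, H., and Wang, R. SERENA: A unified stochastic recursive variance reduced gradient framework for Riemannian non-convex optimization. *ICML*, PMLR 267:38144–38168, 2025.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

Shestakov, A., Parfenov, V., and Beznosikov, A. Unified theory of adaptive variance reduction. arXiv:2511.04569, 2025.

Tran-Dinh, Q. and Nguyen-Trung, N. Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576, 2026.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. A hybrid stochastic optimization framework for composite nonconvex optimization. *Mathematical Programming*, 2022.

Yang, J. Riemannian stochastic hybrid gradient algorithm for nonconvex optimization. arXiv:2109.04289, 2021.

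Zhang, H., Reddi, S. J., and Sra, S. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. *NeurIPS*, 2016.

## A. Proofs

The component gradients are bounded and there are finitely many steps, so all second moments below are finite.

### A.1. The proof of Theorem 4.1

Let $g_k=\operatorname{grad}f(x_k)$. Assumption 2.2(4) and the identity $2\langle g_k,v_k\rangle=\|g_k\|^2+\|v_k\|^2-\|\Delta_k\|^2$ give

$$
\|g_k\|^2\le\frac2\eta\big(f(x_k)-f(x_{k+1})\big)+\|\Delta_k\|^2-(1-\eta L)\|v_k\|^2.
$$

Take expectations and sum over all $K$ steps. The function values telescope to at most $2\tilde\Delta_0/\eta$. By (3) and $a\le1-\eta L$, the other terms sum to at most $N$. Divide by $K$. ∎

### A.2. The proof of Lemma 4.3

Fix an epoch and $1\le k<m$. Let $\mathbb E_k$ denote expectation conditional on everything before $\mathcal I_k,\mathcal J_k$ are drawn, which determines $x_k$. Write $\operatorname{Var}_kZ=\mathbb E_k\|Z-\mathbb E_kZ\|^2$.

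**One update.** For $y=R_x(\xi)$, Assumption 2.2(2) and (6) give

$$
\|\operatorname{grad}f_i(y)-\mathcal T_x^y\operatorname{grad}f_i(x)\|\le\|P_y^x\operatorname{grad}f_i(y)-\operatorname{grad}f_i(x)\|+\theta G\|\xi\|.
$$

By Assumption 2.2(5) and Minkowski's inequality, the left side has mean square at most $\tilde L^2\|\xi\|^2$. The random part of $Z_{j,k}$ averages $b'$ such differences. Hence, for $x_k=R_{x_j}(\xi)$,

$$
\mathbb E_kZ_{j,k}=\operatorname{grad}f(x_k)+\mathcal T_{x_j}^{x_k}\Delta_j,\qquad \operatorname{Var}_kZ_{j,k}\le\tilde L^2\|\xi\|^2/b'.\tag{6}
$$

For $j=k-1$ we have $\|\xi\|=\eta\|v_{k-1}\|$. For $j=0$, Assumption 2.3 and the triangle inequality give

$$
\|\xi\|\le\mu\,d(x_0,x_k)\le\mu\nu\eta\sum_{i<k}\|v_i\|.\tag{7}
$$

**The average.** Split the error of (2) into bias and variance. The transports are isometries and $\|\cdot\|^2$ is convex, so

$$
\begin{aligned}
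\mathbb E_k\|\Delta_k\|^2&=\big\|(1-\beta)\mathcal T_{x_{k-1}}^{x_k}\Delta_{k-1}+\beta\mathcal T_{x_0}^{x_k}\Delta_0\big\|^2+\operatorname{Var}_kv_k\\
&\le(1-\beta)\|\Delta_{k-1}\|^2+\beta\|\Delta_0\|^2+\operatorname{Var}_kv_k.
\end{aligned}\tag{8}
$$

The inequality $\operatorname{Var}(X+Y)\le c(\operatorname{Var}X+\operatorname{Var}Y)$ holds with $c=1$ for independent vectors and with $c=2$ always. Thus (6), (7) and Cauchy–Schwarz yield

$$
\operatorname{Var}_kv_k\le\frac{c\eta^2}{b'}\Big((1-\beta)^2\tilde L^2\|v_{k-1}\|^2+\beta^2\mathcal Lm\sum_{i<k}\|v_i\|^2\Big).\tag{9}
$$

**The sum.** Put $r_k=\max\{\mathbb E\|\Delta_k\|^2-\tau,0\}$. Since $\mathbb E\|\Delta_0\|^2\le\tau$, we have $r_0=0$, and (8) gives

$$
r_k\le(1-\beta)r_{k-1}+\mathbb E\operatorname{Var}_kv_k.
$$

Sum over $1\le k<m$ and apply (9):

$$
\beta\sum_{k=0}^{m-1}r_k\le\sum_{k=1}^{m-1}\mathbb E\operatorname{Var}_kv_k\le\beta a\sum_{k=0}^{m-1}\mathbb E\|v_k\|^2.
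$$

Since $\mathbb E\|\Delta_k\|^2\le r_k+\tau$, summing over the epochs proves (3) with $N=K\tau$. ∎

### A.3. The proof of Theorem 4.4 and Corollary 4.5

Theorem 4.4 is Theorem 4.1 with the constants (5).

The parameters of the corollary give $\eta L\le\frac12$, $\tau\le\varepsilon^2/2$ and

$$
a\le c\eta^2m\tilde L^2(1+\mu^2\nu^2)/b'\le\tfrac14.
$$

Take $S=1+\lfloor4\tilde\Delta_0/(\eta m\varepsilon^2)\rfloor$. Then $\mathbb E\|\operatorname{grad}f(x_\zeta)\|^2\le\varepsilon^2$, so $x_\zeta$ is $\varepsilon$-accurate by Jensen's inequality. Because $b'=\mathcal O(m)$,

$$
\frac1{\eta m}=\mathcal O\Big(\frac1m+\frac1{\sqrt{mb'}}\Big)=\mathcal O(n_\varepsilon^{-1/2}).
$$

As $n_\varepsilon^{-1/2}\varepsilon^{-2}\ge1$, it follows that $S=\mathcal O(n_\varepsilon^{-1/2}\varepsilon^{-2})$. Each epoch makes at most $b+4mb'=\mathcal O(n_\varepsilon)$ calls, so the total is $\mathcal O(n_\varepsilon^{1/2}\varepsilon^{-2})$. ∎

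### A.4. The proof of Theorem 4.8

For R-SVRG, apply Lemma 4.3 with $\beta=c=1$. For the other methods, write $e_k=\mathbb E\|\Delta_k\|^2$, so that $e_0\le\tau$.

In R-Hybrid-SGD and R-SRM, the second estimator has no bias and has variance at most $\sigma^2$. The split (8) gives

$$
e_k\le(1-\beta)e_{k-1}+c\tilde L^2\eta^2\mathbb E\|v_{k-1}\|^2+c\beta^2\sigma^2.
$$

Summing yields $\beta\sum_ke_k\le\tau+c\tilde L^2\eta^2\sum_k\mathbb E\|v_k\|^2+cK\beta^2\sigma^2$.

For R-PAGE, conditioning on the coin and using (6) gives

$$
e_k\le(1-p)e_{k-1}+p\tau+\tilde L^2\eta^2\mathbb E\|v_{k-1}\|^2/b'.
$$

The last step of Appendix A.2 now applies with $p$ in place of $\beta$. ∎

## B. Comparison with the Printed Statements

This appendix is not used in the proofs above. It accounts for the differences from the statements printed in Liu et al. (2025). All examples are on $\mathbb R$, with $\theta=0$, $\mu=\nu=1$, and $\mathcal X$ a bounded interval containing the minimizer and all possible iterates.

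### B.1. A first-moment Lipschitz condition is insufficient

Let $f_1=nx^2/2$ and $f_i=0$ for $i>1$. The first-moment condition holds with $L_l=L=1$. Take $b=n$, $b'=1$, $m=S=2$, $\beta=\frac12$, $\tilde x_0=1$, and a small fixed $\eta$.

The first epoch ends at $1-2\eta+\eta^2h$, where $h\ge0$ is the average sampled curvature. We have $h\ge n/2$ with probability at least $1/n$. Therefore $\mathbb E|f'(x_\zeta)|^2\ge\eta^4n/16$, whereas the bound in their Theorem 5.3 does not depend on $n$.

### B.2. The radius in Assumption 2.3

Suppose that Assumption 2.3 holds only for $\|\xi\|\le\delta$. Put $\ell=\eta\sum_{i<k}\|v_i\|$, and note that $\mu\nu\ge1$.

If $\mu\nu\ell<\delta$, every point $y$ on the retraction curves from $x_0$ to $x_k$ satisfies $d(x_0,y)\le\nu\ell$. The continuous quantity $\|R_{x_0}^{-1}(y)\|$ starts at zero. It cannot reach $\delta$, since that would give $\delta\le\mu\nu\ell$. So (7) holds.

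If $\mu\nu\ell\ge\delta$, Assumption 2.2(3) gives

$$
\operatorname{Var}_kZ_{0,k}\le4\sigma^2/b'\le(2\sigma/\delta)^2\mu^2\nu^2\ell^2/b'.
$$

All our results therefore hold with $\tilde L$ replaced by $\max\{\tilde L,2\sigma/\delta\}$.

### B.3. The definition of $\hat\Gamma$

The printed definition is $\hat\Gamma=\sum_k\gamma_{k,0}$. It bounds every sum $\sum_{k>i}\gamma_{k,i}$ when $\gamma_{k,i}$ depends only on $k-i$ or only on $k$, which covers all applications in Liu et al.

For arbitrary weights, the printed definition is insufficient. Run R-SVRRM on $f_{1,2}=x^2/2\pm Ah(x)$ with $b=n=2$, $b'=S=1$, $m=4$, $\tilde x_0=1$ and $\eta=\frac12$. Choose a smooth $h$ with $h'(1)=h'(\frac12)=0$ and $h'(\frac14)=1$. Then $\Delta_0=\Delta_1=0$ and $\mathbb Ex_3^2\ge A^2/4$. Their hypothesis holds with $\gamma_{k,0}$ and $\lambda_k$ arbitrarily small, provided $\gamma_{2,1}$ and $\gamma_{3,1}$ are large. Their bound can thus be kept bounded as $A\to\infty$.

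### B.4. The anchor error does not decay

Let $f_{1,2}=x^2/2\pm x$, $\tilde x_0=0$, $b=b'=1$ and $S=m$, with $\beta,\eta$ as in Corollary 4.5. Then $\tilde\Delta_0=0$ and $L=\tilde L=\tau=1$.

Sampled gradient differences are exact here. Throughout an epoch, therefore, $v_k=x_k+e$, where $e=\pm1$ is that epoch's anchor error. The iterates stay in $[-1,1]$, and $|x_k+e|\le2(1-\eta)^k$. Hence

$$
\mathbb E|f'(x_\zeta)|^2\ge1-\frac4{\eta m}\longrightarrow1\qquad(m\to\infty).
$$

The bound printed in their Theorem 5.3 is $\mathcal O(1/(K\beta)+\beta)=\mathcal O(1/m)$, so it fails. The bound of Theorem 4.4 equals 1 and is attained in the limit.

### B.5. The condition $b'=\mathcal O(m)$ is necessary

Let every $f_i$ equal $3\varepsilon\sqrt{1+x^2}$, with $\varepsilon\le\frac13$ and $\tilde x_0=1/\varepsilon$. We may take $L=\tilde L=\sigma=1$, and $\tilde\Delta_0\le3$.

Each step moves by at most $3\varepsilon/2$, and $f'>\varepsilon$ on $[1,\infty)$. An $\varepsilon$-accurate output therefore requires $K=\Omega(\varepsilon^{-2})$. With $b$ and $mb'$ of order $n_\varepsilon$, the cost is $\Omega(b'\varepsilon^{-2})$. This is $\mathcal O(n_\varepsilon^{1/2}\varepsilon^{-2})$ only if $b'=\mathcal O(m)$.
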